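# Convergence of Smoothed Particle Hydrodynamics to the Compressible Euler Equations for General Gases and Adaptive Smoothing Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that smoothed particle hydrodynamics (SPH) converges to smooth, periodic, vacuum-free solutions of the non-isentropic compressible Euler equations in every dimension $d$. For $n$ random or quasi-uniform particles and smoothing length $\sigma\to0$, it suffices that the neighbor number $n\sigma^d$ tends to infinity, however slowly. This condition cannot be dropped. The result holds for a general class of equations of state, including all ideal gases. For the Gaussian kernel it covers both fixed smoothing lengths and the conservative adaptive scheme used in astrophysics, with an algebraic rate. For an explicit compactly supported kernel of fixed length and random initial positions, the mean square error is $O(\sigma^2+1/(n\sigma^d))$. To our knowledge, earlier theorems on the joint limit required a quadratic pressure law and a fixed smoothing length. The proof adapts an idea from score estimation: one derivative of a Gaussian kernel density estimator costs only a logarithm beyond its natural scaling.

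## 1 Introduction

Smoothed particle hydrodynamics [1, 2] is a standard method for simulating fluids in astrophysics and engineering. It has two components. A kernel density estimator (KDE) assigns a density to each particle, and the particles move under the Hamiltonian given by the resulting internal energy. Astrophysical codes also adapt each particle's bandwidth, or smoothing length, to its density [3, 4].

Convergence is still listed among the grand challenges of the subject [5]. Zhu, Hernquist and Li [6] argued from error estimates and experiments that it requires $n\to\infty$, $\sigma\to0$ and a diverging number of neighbors. This leaves the following questions:

*Are these three conditions sufficient for a physical gas? Do they remain sufficient when the smoothing lengths adapt to the flow?*

Rigorous work falls into two groups. (i) *Limits at fixed smoothing length* [7, 8] show that the particles approach a nonlocal fluid model. The smoothing can be removed only afterwards, or very slowly. (ii) *Joint limits* go back to Oelschläger's energy method [9], which Franz and Wendland [10, 11] developed for SPH. They concern the pressure law $P\propto\rho^2$ and specially constructed kernels of fixed length. For that law the internal energy is a quadratic form in the empirical measure, a structure that other gases lack. Recent joint limits for porous medium and heat flows [12, 13] concern first-order dissipative dynamics.

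**Table 1.** Convergence results for SPH.

| Paper | Pressure law | Smoothing length | Limit |
|---|---|---|---|
| [7, 8] | barotropic | fixed | $n\to\infty$ first |
| [9, 10, 11] | $P\propto\rho^2$ | fixed, special kernels | joint |
| Theorem 1 | general $P(\rho,S)$ | fixed, Gaussian or compact kernel | joint, $n\sigma^d\to\infty$ |
| Theorem 2 | general $P(\rho,S)$ | adaptive, Gaussian kernel | joint, $n\sigma^d\to\infty$ |

The pressure force differentiates a KDE, as the empirical score of a diffusion model does. Fu and Lee [14, Lemmas 2 and 3] analyze that score in three steps. They set aside the region of abnormal density. They bound the remaining score error by $\sigma^{-2}$ times a squared Hellinger distance, up to logarithms. They then show that this distance is $\tilde O(1/(n\sigma^d))$ for independent samples.

The middle step originates in empirical Bayes theory [15, 16, 17]; see [18] for a sharp form at fixed bandwidth. It is deterministic, so it can be used on particles that have lost their independence. We follow this plan, proving the versions of each step that SPH needs.

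### 1.1 Our contributions

**Derivative bounds with one logarithm.** The inequality in [14] loses a cubed logarithm. That is too much for an evolution problem, since $y'=y\log^3(1/y)$ has nonzero solutions starting from zero. Lemma 2 loses a single logarithm and allows a variable bandwidth.

**A volume inequality.** The volumes that SPH assigns to its particles never sum to more than the volume of the domain, and the deficit controls the error of a KDE (Lemma 1). This replaces the quadratic structure used in [9, 10, 11]. For a fixed length, the bound on the total volume is a form of the inequality between spread and magnitude of a metric space [19]. We need a localized version, and one for adaptive lengths.

**Convergence of SPH.** We insert both estimates into the relative energy method of Dafermos [20], which was applied to a different particle discretization in [21]. This answers both questions affirmatively for smooth flows.

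Section 2 defines the schemes, Section 3 states the results, Section 4 outlines the argument, and Section 5 discusses its scope. Complete proofs are in the appendix.

## 2 Preliminaries and Background

### 2.1 Notations and definitions

Functions and measures on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ are extended periodically, and convolutions are taken on $\mathbb R^d$. In a double integral or double sum, one variable ranges over a period and the other over all periodic images. We write $1$ for Lebesgue measure, $k_s=s^{-d}k(\cdot/s)$, and $\varphi$ for the standard Gaussian density. Fourier transforms use $e^{-i\xi\cdot x}$.

The constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $d$, the final time $T$, the kernel, the gas and the exact solution. They do not depend on $n$, $\sigma$ or the particles. Throughout, $\sigma$ is small.

Put $\Gamma(z)=\sigma^{-d}e^{-c|z|/\sigma}$, where $c$ may decrease from line to line.

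**Definition 1 (Regular measure).** A real signed measure $\nu$ is *regular* if $|\nu|(Q)\lesssim\sigma^d$ for every ball $Q$ of radius $\sigma$.

For a regular $\nu\ge0$, summation over cubes and Cauchy–Schwarz give
$$\Gamma*\nu\lesssim1,\qquad \int(\Gamma*|f|)^2d\nu\lesssim\|f\|_2^2,\qquad \|\Gamma*(|f|\nu)\|_2^2\lesssim\int f^2d\nu. \tag{1}$$

### 2.2 Smoothed particle hydrodynamics

**Euler equations.** Let $\mathsf e(\tau,S)$ be the internal energy at specific volume $\tau=1/\rho$ and entropy $S$. The pressure is $P=-\partial_\tau\mathsf e$. Bars mark the exact solution. With $D=\partial_t+\bar u\cdot\nabla$, it satisfies
$$D\bar\tau=\bar\tau\operatorname{div}\bar u,\qquad D\bar u=-\bar\tau\nabla\bar P,\qquad D\bar S=0. \tag{2}$$

**Density estimation.** Given a kernel $W$ and $\mu=\frac1n\sum_i\delta_{x_i}$, set
$$\rho_i=\frac1{\tau_i}=W_{\sigma_i}*\mu(x_i),\qquad \sigma_i=\begin{cases}\sigma&\text{(fixed scheme)},\\ \sigma\tau_i^{1/d}&\text{(adaptive scheme)}.\end{cases} \tag{3}$$
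The adaptive scheme uses $W=\varphi$, and (3) is then an implicit equation. The *neighbor number* is $N=n\sigma^d$.

**Particle dynamics.** The entropies $S_i$ are constant, $\dot x_i=v_i$, and $\dot v_i=-\nabla_{x_i}\sum_j\mathsf e(\tau_j,S_j)$. With $P_i=P(\tau_i,S_i)$, differentiating (3) gives the usual equations
$$\dot v_i=-\frac1n\sum_j\Big[\frac{P_i}{\Omega_i\rho_i^2}\nabla W_{\sigma_i}(x_i-x_j)+\frac{P_j}{\Omega_j\rho_j^2}\nabla W_{\sigma_j}(x_i-x_j)\Big], \tag{4}$$
where $j$ includes periodic images. In the fixed scheme $\Omega_i=1$. In the adaptive scheme
$$\Omega_i=-\frac{\tau_i}{d}\int(x_i-y)\cdot\nabla W_{\sigma_i}(x_i-y)\,\mu(dy).$$
Both schemes have unique global solutions from distinct initial positions when $N\ge1$ (Appendix C.1).

**Initialization.** We take $v_i(0)=\bar u_0(x_i(0))$ and $S_i=\bar S_0(x_i(0))$. The positions are chosen in one of two ways.

- **(R)** They are i.i.d. with density $\bar\rho_0$. We put $\delta=1/N$.
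- **(Q)** The torus is partitioned into $n$ sets of $\bar\rho_0$-mass $1/n$ and diameter at most $\Delta$, with one particle in each. We put $\delta=\Delta/\sigma$.

**Problem statement.** Let $X_t$ be the flow of $\bar u$. In sums over particles, barred quantities are evaluated at $(t,x_i(t))$. We wish to bound
$$\mathrm{Err}(t)=\frac1n\sum_i\Big[|x_i-X_t(x_i(0))|^2+|v_i-\bar u|^2+|S_i-\bar S|^2+\min\{|\rho_i-\bar\rho|^2,1\}\Big].$$

## 3 Main Results

### 3.1 Assumptions

**Assumption 1 (Gas).** The energy $\mathsf e$ is smooth on $(0,\infty)\times\mathcal S$, where $\mathcal S$ is a compact interval. We have $P>0$ and $\partial_\tau P<0$. For some $\gamma\ge1$, uniformly in $S$, we have $P\asymp\rho^\gamma$ for $\rho\ge1$ and $P\lesssim\rho$ for $\rho\le1$.

This includes the ideal gas $P=e^S\rho^\gamma$ and the isothermal gas $P=\rho$.

**Assumption 2 (Flow).** The solution of (2) is $C^\infty$ on $[0,T]\times\mathbb T^d$, with $\bar\rho>0$, $\int\bar\rho=1$ and $\bar S\in\mathcal S$.

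**Assumption 3 (Kernel).** The kernel $W$ is an even $C^2$ probability density. It decays exponentially, as do its first two derivatives. Moreover,
$$0<\widehat W(\xi)\lesssim(1+|\xi|)^{-d-2},\qquad |\xi|\,|\nabla\widehat W(\xi)|\lesssim\omega(\widehat W(\xi)),$$
where either $\omega(w)=w\log(e/w)$ or $\omega(w)=w$.

The Gaussian satisfies this with $\omega(w)=w\log(e/w)$. Appendix E shows that
$$W(x)\propto(1-|x|)_+^m(1+m|x|),\qquad m=\lfloor d/2\rfloor+4, \tag{5}$$
satisfies it with $\omega(w)=w$. We write $\|\nu\|_W^2=\iint W_\sigma(x-y)\,\nu(dx)\nu(dy)\ge0$.

### 3.2 Two estimates for kernel density estimators

For a set $I$ of particles, define its volume measure and total volume by
$$\kappa_I=\frac1n\sum_{i\in I}\tau_i\delta_{x_i},\qquad V_I=\frac1n\sum_{i\in I}\tau_i.$$
We omit $I$ when it contains all particles.

**Lemma 1 (Volume inequality).** *Let Assumption 3 hold, and let $a$ be a smooth periodic function. For every configuration satisfying (3) and every $I$, we have $V_I\le1$. More precisely:*

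*(a) In the fixed scheme,*
$$\|\kappa_I-1\|_W^2\le1-V_I,\qquad \|a(\kappa_I-1)\|_W^2\le\int a^2(dx-d\kappa_I)+C_a\sigma^2.$$

*(b) In the adaptive scheme, let $g_I$ be the periodization of $\frac1n\sum_{i\in I}\tau_i\varphi_{\sigma_i/\sqrt2}(\cdot-x_i)$. Then $\|g_I-1\|_2^2\le1-V_I$. If $a\ge0$ and $\tau_i\le M$ on $I$, then also*
$$\int a^2(dx-d\kappa_I)\ge-C_{a,M}\sqrt\sigma.$$

*The constants depend on $a$ only through $\|a\|_{C^2}$.*

**Lemma 2 (One derivative costs one logarithm).** *Let $\sigma^2\le h\le1$.*

*(a) Let $\nu\ge0$ be regular. Let $p$ and $\log r$ be periodic functions with Lipschitz constants $O(1)$, where $r\asymp\sigma$. Define*
$$f(x)=(\varphi_{r(x)}*\nu)(x)-p(x),\qquad \zeta(x)=r(x)\big((\nabla\varphi_{r(x)})*\nu\big)(x).$$
*If $\|f\|_2^2\lesssim h$, then $\|\zeta\|_2^2\lesssim h\log(e/h)$.*

*(b) Under Assumptions 2 and 3, define*
$$\mathcal C(\nu_1,\nu_2)=\iint(\bar u(x)-\bar u(y))\cdot\nabla W_\sigma(x-y)\,\nu_1(dx)\nu_2(dy).$$
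*If $\nu_1,\nu_2$ are regular and $\|\nu_1\|_W^2+\|\nu_2\|_W^2\lesssim h$, then $|\mathcal C(\nu_1,\nu_2)|\lesssim\omega(h)$.*

### 3.3 Convergence of SPH

**Theorem 1 (Fixed smoothing length).** *Under Assumptions 1–3, there are $c,C>0$ and $\theta\in(0,1]$ with the following property. For either initialization and all $\sigma,\delta\le c$, the fixed scheme satisfies*
$$\mathbb E\sup_{t\le T}\mathrm{Err}(t)\le C(\sigma^2+\delta)^\theta. \tag{6}$$
*If $\omega(w)=w$, as for the kernel (5), then $\theta=1$.*

**Theorem 2 (Adaptive smoothing length).** *Under Assumptions 1 and 2, there are $c,C,\theta>0$ such that the adaptive Gaussian scheme satisfies (6) for either initialization and all $\sigma,\delta\le c$.*

**Corollary 1.** *In either theorem, let $\sigma\to0$ and $n\sigma^d\to\infty$. Use (R), or use (Q) with $\Delta\lesssim n^{-1/d}$. Then for every smooth periodic $\phi$,*
$$\frac1n\sum_i\phi(x_i)\big(1,\ v_i,\ \tfrac12|v_i|^2+\mathsf e(\tau_i,S_i)\big)\longrightarrow\int\phi\,\bar\rho\,\big(1,\ \bar u,\ \tfrac12|\bar u|^2+\bar{\mathsf e}\big)dx$$
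*in probability, uniformly on $[0,T]$.*

**Proposition 1 (Bounded neighbor numbers do not suffice).** *Fix $N\ge1$ and a constant state at rest. For either scheme there are initial data of type (Q), with $n\to\infty$, $n\sigma^d=N$ and $\Delta\le C_Nn^{-1/d}$, for which $\sup_{t\le T}\frac1n\sum_i|v_i|^2$ stays bounded away from zero.*

**Remark 1.** Under (R), the gradient of the KDE has variance of order $1/(n\sigma^{d+2})$. Corollary 1 allows this variance to diverge. The scheme can therefore converge even when the density gradients that drive it do not.

## 4 Proof Sketch

**Coercivity.** The relative energy between the particles and the exact flow consists of a kinetic term, a convex thermodynamic term, and $\int\bar P\,(dx-d\kappa)$. The last term has no counterpart for a continuous fluid. Lemma 1 shows that it is essentially nonnegative and controls the error of a KDE. Thus the relative energy is comparable to a sum $h$ of nonnegative errors.

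**The stress error.** The time derivative of the relative energy is $O(h)$, apart from the error in the discrete pressure stress. Particles with abnormal density contribute $O(h)$ to that error. The others form a regular measure, to which Lemma 2 applies. The force is tested against differences $\bar u(x_i)-\bar u(x_j)$, which cancel its factor $\sigma^{-1}$.

**Time integration.** The resulting inequality $y'\lesssim y\log(e/y)$ gives $y(t)\lesssim y(0)^{\exp(-Ct)}$. Independence is used only to estimate $y(0)$.

## 5 Conclusion and Discussion

### 5.1 Conclusion

For smooth flows and the kernels above, a vanishing smoothing length and a diverging neighbor number suffice for the convergence of SPH. No artificial viscosity, particle shifting or gradient correction is needed.

### 5.2 Limitations and future work

**Flows.** We do not treat shocks, vacuum, boundaries or time discretization.

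**Kernels.** Positivity of $\widehat W$ agrees with the stability criterion of Dehnen and Aly [22]. Our derivative condition is an additional requirement. We make no claim for B-splines, or for the usual Wendland kernels in their own dimension. The adaptive theorem is proved only for the Gaussian.

**Rates.** The Gaussian exponent deteriorates with $T$. We do not claim that it, or the term $\sigma^2$ in (6), is optimal.

# Appendix

## A Proof of Lemma 1

Write $a_i=a(x_i)$.

**Fixed scheme.** Since $W\ge0$ is even and $2a_i\tau_ia_j\tau_j\le a_i^2\tau_i^2+a_j^2\tau_j^2$,
$$\|a\kappa_I\|_W^2\le\frac1n\sum_{i\in I}a_i^2\tau_i^2\rho_i=\int a^2d\kappa_I.$$
Consequently,
$$\|a(\kappa_I-1)\|_W^2\le\int a^2d\kappa_I-2\int a\,(W_\sigma*a)\,d\kappa_I+\int a\,(W_\sigma*a)\,dx.$$
Taking $a=1$ gives the first claim, and hence $V_I\le1$. The second follows from $W_\sigma*a=a+O(\sigma^2)$.

**Adaptive scheme, Step 1: a two-particle inequality.** Let $s^2=s_{ij}^2=(\sigma_i^2+\sigma_j^2)/2$. We claim that
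$$\tau_i\tau_j\varphi_s(z)\le\tfrac12\big(\tau_i^2\varphi_{\sigma_i}(z)+\tau_j^2\varphi_{\sigma_j}(z)\big). \tag{7}$$
Put $\alpha=\sigma_i^2/s^2$, $\beta=\sigma_j^2/s^2$ and $q=|z|^2/(2s^2)$, so that $\alpha+\beta=2$. Since $\tau_i=(\sigma_i/\sigma)^d$, the claim reads
$$(\alpha\beta)^{d/2}e^{-q}\le\tfrac\alpha2\,\alpha^{d/2-1}e^{-q/\alpha}+\tfrac\beta2\,\beta^{d/2-1}e^{-q/\beta}.$$
By the AM–GM inequality with weights $\alpha/2$ and $\beta/2$, the right side is at least $(\alpha^\alpha\beta^\beta)^{(d-2)/4}e^{-q}$.

For $d\ge2$ we conclude from $\alpha^\alpha\beta^\beta\ge1\ge\alpha\beta$. For $d=1$ we need $(\alpha+2)\log\alpha+(\beta+2)\log\beta\le0$. This holds because $(x+2)\log x$ is concave on $(0,2)$ and vanishes at $1$.

**Step 2: summation.** For $a\ge0$, let $g^a$ be the periodization of $\frac1n\sum_Ia_i\tau_i\varphi_{\sigma_i/\sqrt2}(\cdot-x_i)$. The Gaussian semigroup property and (7) give
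$$\|g^a\|_2^2=\frac1{n^2}\sum_{i,j\in I}a_ia_j\tau_i\tau_j\varphi_{s_{ij}}(x_i-x_j)\le\frac1n\sum_{i\in I}a_i\tau_i\langle a\rangle_i.$$
Here $\langle\cdot\rangle_i$ is the average under the probability measure
$$\tau_i\varphi_{\sigma_i}(x_i-y)\,\mu(dy)=\sigma^{-d}\varphi\big((x_i-y)/\sigma_i\big)\,\mu(dy)\quad\text{on }\mathbb R^d. \tag{8}$$
For $a=1$ we get $\|g_I\|_2^2\le V_I=\int g_I$, which is the first claim.

Now suppose $\tau_i\le M$, so that $\sigma_i\le M^{1/d}\sigma$. The measure (8) gives mass $O(\sigma^{-d}e^{-c/\sigma})$ to $\{|x_i-y|>\sqrt\sigma\}$. Hence $\langle a\rangle_i=a_i+O(\sqrt\sigma)$. Also $\int ag^a=\int a^2d\kappa_I+O(\sigma^2)$. Expanding $\|g^a-a\|_2^2\ge0$ proves the second claim. ∎

## B Proof of Lemma 2

### B.1 Part (a)

For $s\asymp\sigma$ we have $|s\partial_s\varphi_s|\lesssim\Gamma$. By (1) and the Lipschitz assumptions,
$$(\varphi_{r(x)}*\nu)(y)-p(x)=f(y)+O(|x-y|),\qquad x,y\in\mathbb R^d. \tag{9}$$

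Fix a real Schwartz function $\chi$ with $\widehat\chi=1$ on the unit ball. For $\lambda\ge1$, write
$$\nabla\varphi=\lambda(\nabla\chi)_{1/\lambda}*\varphi+E,\qquad \widehat E(\xi)=i\xi\big(1-\widehat\chi(\xi/\lambda)\big)e^{-|\xi|^2/2}.$$
The function $\widehat E$ vanishes for $|\xi|\le\lambda$, and its derivatives of order at most $d+1$ have $L^1$ norm $O(e^{-\lambda^2/4})$. Thus
$$|E(z)|\lesssim e^{-\lambda^2/4}(1+|z|)^{-d-1}.$$
Since $\nu$ is regular, $|E_s*\nu|\lesssim e^{-\lambda^2/4}$ for $s\asymp\sigma$.

Rescale the decomposition by $r(x)$ and convolve with $\nu$. Using $\int\nabla\chi=0$ and (9), we obtain
$$|\zeta(x)|\lesssim\lambda\int\big|(\nabla\chi)_{r(x)/\lambda}(x-y)\big|\big(|f(y)|+|x-y|\big)dy+e^{-\lambda^2/4}.$$
Uniformly in $x$, the kernel is bounded by $C(\lambda/\sigma)^d(1+\lambda|x-y|/\sigma)^{-d-2}$. Young's inequality therefore gives
$$\|\zeta\|_2\lesssim\lambda\|f\|_2+\sigma+e^{-\lambda^2/4}.$$
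Choose $\lambda^2=2\log(e/h)$. ∎

### B.2 Part (b)

Frequencies $k,l$ range over $2\pi\mathbb Z^d$.

**Step 1: shifted Fourier sums.** Let $\nu$ be regular with $\|\nu\|_W^2\lesssim h$. We claim that for every $b\in\mathbb R^d$,
$$\sum_l\omega\big(\widehat W(\sigma(l+b))\big)|\widehat\nu(l)|^2\lesssim(1+|b|^2)\,\omega(h). \tag{10}$$
Since $\nu$ is real and $W$ is even,
$$\sum_l\widehat W(\sigma(l+b))|\widehat\nu(l)|^2=\iint W_\sigma(x-y)\cos(b\cdot(x-y))\,\nu(dx)\nu(dy)\le\|\nu\|_W^2+C\sigma^2|b|^2.$$
This proves (10) when $\omega(w)=w$.

In the logarithmic case put $\eta=1/(d+2)$. Separating $w\ge h^{2/\eta}$ from $w<h^{2/\eta}$ shows that
$$w\log(e/w)\lesssim w\log(e/h)+h\,w^{1-\eta},\qquad 0<w\le1.$$
It remains to show that $\sum_l\widehat W(\sigma(l+b))^{1-\eta}|\widehat\nu(l)|^2\lesssim1$. For every $\xi\in\mathbb R^d$,
$$\sum_le^{-|\sigma l-\xi|^2/2}|\widehat\nu(l)|^2\le\iint\varphi_\sigma(x-y)\,|\nu|(dx)|\nu|(dy)\lesssim1.$$
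So the sum of $|\widehat\nu(l)|^2$ over those $l$ with $\sigma l$ in any given unit cube is bounded. The bound $\widehat W(\xi)^{1-\eta}\lesssim(1+|\xi|)^{-d-1}$ is summable over unit cubes, and (10) follows.

**Step 2: the commutator.** Let $u_k$ be the Fourier coefficients of $\bar u$. Then
$$\mathcal C(\nu_1,\nu_2)=i\sum_{k,l}u_k\cdot\big[l\,\widehat W(\sigma l)-(l+k)\widehat W(\sigma(l+k))\big]\,\widehat\nu_2(l)\,\overline{\widehat\nu_1(l+k)},$$
and the series converges absolutely. By Assumption 3, the derivative of $\xi\widehat W(\xi)$ is $O(\omega(\widehat W(\xi)))$. The bracket is therefore bounded by
$$C|k|\int_0^1\omega\big(\widehat W(\sigma(l+sk))\big)\,ds.$$
Bound $|\widehat\nu_2\widehat\nu_1|$ by the sum of the squares. Apply (10) to $\nu_2$ with $b=sk$, and to $\nu_1$ with $b=(s-1)k$. This gives
$$|\mathcal C(\nu_1,\nu_2)|\lesssim\omega(h)\sum_k|u_k||k|(1+|k|^2)\lesssim\omega(h).\qquad∎$$

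## C Stability of SPH

### C.1 Global solutions

The fixed scheme has bounded Lipschitz forces, so its solutions are global.

For the adaptive scheme, (3) says that
$$\int\varphi\big((x_i-y)/\sigma_i\big)\,\mu(dy)=\sigma^d.$$
Because of the periodic images, the left side has a positive derivative in $\sigma_i$ and tends to infinity. Thus the $\sigma_i$ exist, and are unique and smooth, exactly on the open set $\mathcal O$ of configurations in which every point carries fewer than $(2\pi)^{d/2}N$ particles.

The energy $\mathsf H=\frac1n\sum_i[\frac12|v_i|^2+\mathsf e(\tau_i,S_i)]$ is conserved. Lemma 1 gives $\tau_i\le n$, and Assumption 1 gives $\mathsf e\to\infty$ as $\tau\to0$. Hence the velocities stay bounded and each $\sigma_i$ stays in a compact subset of $(0,\infty)$. Every limiting configuration then solves (3) and lies in $\mathcal O$. The solution is therefore global.

### C.2 The relative energy

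**Step 1: the thermodynamic term.** Let $\bar\vartheta=\partial_S\mathsf e(\bar\tau,\bar S)$ and $P_*=\min\bar P>0$. For a constant $A>0$, define
$$B_i=\mathsf e(\tau_i,S_i)-\bar{\mathsf e}+\bar P(\tau_i-\bar\tau)-\bar\vartheta(S_i-\bar S)+A(S_i-\bar S)^2.$$
For $\tau\ge1$ we have $|\mathsf e|\lesssim1+\log\tau$. We can therefore fix $M\ge2\max\bar\tau$, independently of $A$, such that
$$B_i\ge(\bar P-P_*/4)\,\tau_i\qquad\text{if }\tau_i>M. \tag{11}$$

For $\tau\le M$, the condition $\partial_\tau^2\mathsf e>0$ gives
$$\mathsf e(\tau,S)-\mathsf e(\bar\tau,S)+P(\bar\tau,S)(\tau-\bar\tau)\ge c(\tau-\bar\tau)^2.$$
At $(\tau_i,S_i)$, the left side differs from $B_i-A(S_i-\bar S)^2$ by $O(|S_i-\bar S||\tau_i-\bar\tau|+|S_i-\bar S|^2)$. Fixing $A$ large, we get
$$B_i\gtrsim(\tau_i-\bar\tau)^2+(S_i-\bar S)^2\qquad\text{if }\tau_i\le M. \tag{12}$$

Call a particle *good* if $|\tau_i/\bar\tau-1|\le1/10$, and *bad* otherwise. Let $\mathcal G$ be the set of good particles, and split $\mu=\mu_g+\mu_b$ accordingly.

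For good particles, Taylor's formula shows that (12) is an equivalence. For bad ones, (11) and (12) give $B_i\gtrsim1+\tau_i$. In addition $B_i\ge\mathsf e(\tau_i,S_i)-C$, while Assumption 1 gives $P\tau\lesssim1+\rho^{\gamma-1}\lesssim1+\mathsf e_+$. Hence
$$1+\tau_i+\rho_i^{\gamma-1}+P_i\tau_i\lesssim B_i\lesssim\tau_i+\rho_i^\gamma\qquad\text{for bad }i. \tag{13}$$

**Step 2: coercivity.** Let $\varepsilon=\sigma^2$ in the fixed scheme and $\varepsilon=\sqrt\sigma$ in the adaptive scheme. With $w_i=v_i-\bar u$, define
$$h=\frac1n\sum_i\big(\tfrac12|w_i|^2+B_i\big)+(1-V)+\varepsilon,$$
$$\mathcal E=\frac1n\sum_i\big(\tfrac12|w_i|^2+B_i\big)+\int\bar P\,(dx-d\kappa).$$
Every term of $h$ is nonnegative.

Let $I=\{i:\tau_i\le M\}$. Lemma 1 with $a=\sqrt\psi$ gives
$$\int\psi\,(dx-d\kappa_I)\ge-C_\psi\varepsilon\qquad\text{for smooth }\psi>0. \tag{14}$$
By (13), the bad particles have total volume $O(h)$. In particular $1-V_I\le1-V_{\mathcal G}\lesssim h$. Taking $\psi=1+\|\phi\|_\infty\pm\phi$ in (14), we find for every smooth $\phi$ that
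$$\Big|\int\phi\,(dx-d\kappa)\Big|+\Big|\int\phi\,(dx-d\kappa_{\mathcal G})\Big|\le C_\phi h. \tag{15}$$

Taking $\psi=\bar P-P_*/2$ in (14) and using (11), we also get
$$\mathcal E\ge\frac1{2n}\sum_i|w_i|^2+\frac1n\sum_{i\in I}B_i+\frac{P_*}2(1-V)+\frac{P_*}4V_{I^c}-C\varepsilon.$$
Since $B_i\lesssim\tau_i$ outside $I$, this and (15) yield constants $C_1,C_2$ such that
$$h\le y:=C_1(\mathcal E+C_2\varepsilon)\lesssim h. \tag{16}$$

**Step 3: the time derivative.** Rewrite the relative energy as
$$\mathcal E=\mathsf H+\int\bar P\,dx+\frac1n\sum_i\Big[\tfrac12|\bar u|^2-v_i\cdot\bar u-\bar{\mathsf e}-\bar P\bar\tau-\bar\vartheta(S_i-\bar S)+A(S_i-\bar S)^2\Big].$$
Along particle $i$, barred quantities are differentiated by $D+w_i\cdot\nabla$. Moreover,
$$d\big[\bar{\mathsf e}+\bar P\bar\tau+\bar\vartheta(S_i-\bar S)\big]=\bar\tau\,d\bar P+(S_i-\bar S)\,d\bar\vartheta.$$
The terms $w_i\cdot(D\bar u+\bar\tau\nabla\bar P)$ vanish by (2). Terms bounded by $|w_i|^2$ or $|w_i||S_i-\bar S|$ contribute $O(h)$. With $\mathcal F=-\frac1n\sum_i\dot v_i\cdot\bar u$, we obtain
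$$\mathcal E'=\mathcal F-\frac1n\sum_i\big[\bar\tau D\bar P+(S_i-\bar S)D\bar\vartheta\big]+\int(D\bar P+\bar P\operatorname{div}\bar u)\,dx+O(h).$$

By (15) we may replace $dx$ with $d\kappa$. Let $\bar P_\tau,\bar P_S$ be the partial derivatives of $P$ at $(\bar\tau,\bar S)$. Equation (2) gives $D\bar P=\bar\tau\bar P_\tau\operatorname{div}\bar u$ and $D\bar\vartheta=-\bar\tau\bar P_S\operatorname{div}\bar u$. Define the *stress error*
$$\mathcal R=\mathcal F+\frac1n\sum_iP_i\tau_i\operatorname{div}\bar u.$$
Then
$$\mathcal E'=\mathcal R-\frac1n\sum_i\operatorname{div}\bar u\,\Big[\tau_i(P_i-\bar P)-\bar\tau\bar P_\tau(\tau_i-\bar\tau)-\bar\tau\bar P_S(S_i-\bar S)\Big]+O(h).$$
The bracket is $O(B_i)$, by Taylor's formula for good particles and by (13) for bad ones. Therefore
$$\mathcal E'=\mathcal R+O(h). \tag{17}$$

Symmetrizing (4) gives
$$\mathcal F=\frac1n\sum_i\frac{P_i\tau_i^2}{\Omega_i}\int(\bar u(x_i)-\bar u(y))\cdot\nabla W_{\sigma_i}(x_i-y)\,\mu(dy). \tag{18}$$
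The next two subsections prove that
$$|\mathcal R|\lesssim\omega(h)\qquad\text{whenever }h\le1. \tag{19}$$

### C.3 The stress error of the fixed scheme

**Step 1: removing bad particles.** Since $\widehat W>0$, we have $W\ge c$ near the origin. If $Q$ is a ball whose radius is a small fixed multiple of $\sigma$, every particle in $Q$ has $\rho_i\gtrsim\sigma^{-d}\mu(Q)$. Thus $\kappa(Q)\lesssim\sigma^d$, and $\kappa$ is regular.

The pair $(i,j)$ contributes at most $Cn^{-2}\tau_i\tau_j\Gamma(x_i-x_j)\,P_i\tau_i\rho_j$ to (18), in absolute value. By Young's inequality,
$$P_i\tau_i\rho_j\lesssim1+\rho_i^\gamma+\rho_j^\gamma.$$
Good particles have bounded density, and $\Gamma*\kappa\lesssim1$. By (13), the pairs containing a bad particle therefore contribute at most
$$\frac Cn\sum_{k\text{ bad}}\tau_k(1+\rho_k^\gamma)\lesssim h.$$
Hence $\mathcal F=\mathcal C(\pi_g,\mu_g)+O(h)$, where $\pi_g=\frac1n\sum_{\mathcal G}P_i\tau_i^2\delta_{x_i}$.

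**Step 2: the quadratic part.** Regard $P,\tau,\rho$ as functions on the particles, and set
$$\nu_1=\pi_g-\bar P\bar\tau\,dx=\bar P\bar\tau(\kappa_{\mathcal G}-1)+(P\tau-\bar P\bar\tau)\kappa_{\mathcal G},$$
$$\nu_2=\mu_g-\bar\rho\,dx=\bar\rho(\kappa_{\mathcal G}-1)+(\rho-\bar\rho)\kappa_{\mathcal G}.$$
Both measures are regular. In each, the first summand has squared $W$-norm $O(h)$, by Lemma 1(a) and (15). So does the second, by (12) and
$$\|\alpha\kappa_{\mathcal G}\|_W^2\le\int\alpha^2\,(W_\sigma*\kappa_{\mathcal G})\,d\kappa_{\mathcal G}\lesssim\int\alpha^2d\kappa_{\mathcal G}.$$
Lemma 2(b) gives $|\mathcal C(\nu_1,\nu_2)|\lesssim\omega(h)$.

**Step 3: the linear part.** The kernel of $\mathcal C$ is symmetric. For smooth $\phi$,
$$\int(\bar u(x)-\bar u(y))\cdot\nabla W_\sigma(x-y)\phi(y)\,dy=\bar u\cdot(W_\sigma*\nabla\phi)-W_\sigma*\operatorname{div}(\phi\bar u)=-\phi\operatorname{div}\bar u+O(\sigma^2).$$
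Using bilinearity and then (15),
$$\begin{aligned}\mathcal C(\pi_g,\mu_g)-\mathcal C(\nu_1,\nu_2)&=-\int\operatorname{div}\bar u\,\big(\bar\rho\,d\pi_g+\bar P\bar\tau\,d\mu_g-\bar P\,dx\big)+O(\sigma^2)\\&=-\frac1n\sum_{\mathcal G}\operatorname{div}\bar u\,\big[P_i\tau_i+(P_i\tau_i-\bar P\bar\tau)(\bar\rho\tau_i-1)\big]+O(h).\end{aligned}$$
The product of differences is $O(B_i)$. By (13), the terms $P_i\tau_i$ of the bad particles can be restored at cost $O(h)$. This proves (19).

### C.4 The stress error of the adaptive scheme

**Step 1: a bounded ratio.** Write $z=x_i-y$ and use the averages (8). Then $\Omega_i=\langle|z|^2\rangle_i/(d\sigma_i^2)$, and (18) becomes
$$\mathcal F=-\frac1n\sum_iP_i\tau_iR_i,\qquad R_i=d\,\frac{\langle(\bar u(x_i)-\bar u(y))\cdot z\rangle_i}{\langle|z|^2\rangle_i}.$$
We always have $|R_i|\le d\|\nabla\bar u\|_\infty$. By (13), bad particles contribute $O(h)$ to $\mathcal R$.

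Good particles have $\sigma_i\asymp\sigma$. If a ball $Q$ of radius $\sigma$ contains a good particle $i$, then $\sigma^{-d}\mu(Q)\lesssim\rho_i\lesssim1$. So $\mu_g$ is regular.

**Step 2: applying Lemma 2(a).** Let $\bar\sigma=\sigma\bar\tau^{1/d}$. Define $f$ and $\zeta$ as in Lemma 2(a), with $\nu=\mu_g$, $p=\bar\rho$ and $r=\bar\sigma/\sqrt2$.

For $\tau$ in a compact subset of $(0,\infty)$, the $\tau$-derivative of $\tau\varphi_{\sigma\tau^{1/d}/\sqrt2}(z)$ is $O(\Gamma(z))$. Replacing each $\tau_i$ by $\bar\tau(y)$ in $g_{\mathcal G}(y)$ therefore gives
$$|g_{\mathcal G}-1-\bar\tau f|\lesssim\Gamma*(|\tau-\bar\tau|\mu_g)+\sigma.$$
By Lemma 1(b), (1) and (12), we get $\|f\|_2^2\lesssim h$. Hence
$$\|\zeta\|_2^2\lesssim h\log(e/h). \tag{20}$$

Next, set $H(x,s)=s^2(\nabla^2\varphi_s*\mu_g)(x)$, which is bounded for $s\asymp\sigma$. For $0.9\le s/\bar\sigma(x)\le1.1$, factor $\varphi_s=\varphi_{s'}*\varphi_{r(x)}$, where $s'=(s^2-r(x)^2)^{1/2}\asymp\sigma$. Since $\int\nabla^2\varphi_{s'}=0$, equations (9) and (1) give
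$$|H(x,s)|+|s\partial_sH(x,s)|\lesssim m(x):=\Gamma*|f|(x)+\sigma,\qquad \int m^2d\mu_g\lesssim h. \tag{21}$$

**Step 3: linearization.** Let $i$ be good and put $b_i=\Gamma*\mu_b(x_i)$. By (1) and (13),
$$\frac1n\sum_{\mathcal G}b_i=\int\Gamma*\mu_g\,d\mu_b\lesssim h.$$
The identity $zz^\top\varphi_s=s^2(I_d\varphi_s+s^2\nabla^2\varphi_s)$, which underlies the second-order Tweedie formula, gives
$$\sigma_i^{-2}\langle zz^\top\rangle_i=I_d+\tau_iH(x_i,\sigma_i)+O(b_i).$$
Also $\sigma_i^{-2}\langle|z|^3\rangle_i\lesssim\sigma(1+b_i)$. With $U=\nabla\bar u-\frac1d(\operatorname{div}\bar u)I_d$, we obtain
$$R_i=\operatorname{div}\bar u+\tau_i\,U:H(x_i,\sigma_i)+O\big(|H(x_i,\sigma_i)|^2+b_i+\sigma\big).$$
When $|H|+b_i$ is below a small constant, this follows by expanding the quotient. Otherwise it holds because $R_i$ and $H$ are bounded.

Put $K=\bar P\bar\tau^2U$. By (12) and (21),
$$P_i\tau_i^2\,U:H(x_i,\sigma_i)=K:H(x_i,\bar\sigma(x_i))+O\big(B_i+m(x_i)^2\big).$$
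Since $\sigma\le h$, it follows that
$$\mathcal R=-\int K(x):H(x,\bar\sigma(x))\,\mu_g(dx)+O(h).$$

**Step 4: the main term.** The semigroup property gives, with $r=r(x)$,
$$H_{kl}(x,\bar\sigma(x))=2\int r\partial_k\varphi_r(x-y)\,\big(r\partial_l\varphi_r*\mu_g\big)(y)\,dy.$$
Multiply by $K_{kl}(x)$, and then replace $r(x)$ by $r(y)$ and $K(x)$ by $K(y)$. The integrand changes by $O(|x-y|\Gamma(x-y))$, so the integral changes by $O(\sigma)$.

Now integrate in $x$ against $\mu_g$. Since $\nabla\varphi$ is odd,
$$\mathcal R=2\int\zeta^\top K\zeta\,dy+O(h).$$
Together with (20), this proves (19).

### C.5 Integration in time

The function $\omega$ is increasing on $(0,1]$. By (16), (17) and (19), we have $y'\le C\omega(y)$ as long as $y\le1$. On that time interval,
$$y(t)\le e\,y(0)^{\exp(-Ct)}\quad\text{if }\omega(w)=w\log(e/w),\qquad y(t)\le e^{Ct}y(0)\quad\text{if }\omega(w)=w.$$
If $h(0)$ is below a small constant, continuity extends these bounds to $[0,T]$.

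For larger $h(0)$ we use energy conservation. Since $V\le1$ and $\mathsf e\ge-C(1+\tau)$, the definitions give $h\le2\mathsf H+C$ and $\mathsf H\lesssim1+h$. Thus $h(t)\lesssim1+h(0)$. In all cases,
$$\sup_{t\le T}h(t)\lesssim h(0)^{\theta_0}+h(0), \tag{22}$$
with $\theta_0=e^{-CT}$ in the logarithmic case and $\theta_0=1$ otherwise.

## D Proofs of Theorems 1 and 2 and Corollary 1

We first estimate $h(0)$. Initially $w_i=0$ and $S_i=\bar S$. For $q>0$, let $s=\sigma$ in the fixed scheme and $s=\sigma q^{1/d}$ in the adaptive scheme. In both cases, monotonicity gives
$$\tau_i\le q\iff q\,(W_s*\mu)(x_i)\ge1. \tag{23}$$

**Step 1: initialization (Q).** Comparing each particle with its cell shows that $\|W_s*\mu-\bar\rho_0\|_\infty\lesssim\delta+\sigma^2$ for $s\asymp\sigma$. By (23), $|\tau_i-\bar\tau|\lesssim\delta+\sigma^2$ for every $i$. Also $\frac1n\sum_i\bar\tau(x_i)=1+O(\Delta)$. Hence $h(0)\lesssim\delta+\varepsilon$.

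**Step 2: initialization (R).** Condition on $x_1$. It suffices to consider $s\le1$. Indeed, in the adaptive scheme $s\ge1$ implies $W_s*\mu\gtrsim1$ and $q\ge\sigma^{-d}$, so the inequalities in (23) hold automatically.

Write $W_s*\mu(x_1)=z_0+Z$, where $z_0\asymp1/(ns^d)$ is the contribution of $x_1$ and its images. The variable $Z$ is a sum of independent terms in $[0,b]$, with $b=C/(ns^d)$. Its mean $m$ satisfies $m\asymp1$ and $m=\bar\rho_0(x_1)+O(s^2+1/n)$. The Chernoff bounds state that
$$\mathbb P(|Z-m|\ge\lambda m)\le2e^{-\lambda^2m/(3b)}\quad(0\le\lambda\le1),\qquad \mathbb P(Z\ge z)\le(em/z)^{z/b}\quad(z\ge m).$$
For large $N$, they combine with (23) to give three estimates.

- If $C(\sigma^2+1/N)\le\lambda\le\bar\tau/10$, then $\mathbb P(|\tau_1-\bar\tau|>\lambda)\le4e^{-cN\lambda^2}$.
- If $q\le c$, then $z_0\le1/(2q)$, and so $\mathbb P(\tau_1\le q)\le(Cq)^{cN}$.
- If $q\ge C$, then $\mathbb P(\tau_1>q)\le2e^{-cns^d}$. In the adaptive scheme $ns^d=Nq$. In the fixed scheme $ns^d=N$ and $\tau_1\le1/z_0\lesssim N$.

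The last two estimates give $\mathbb E(\tau_1+\rho_1^\gamma)^2\lesssim1$. By the first, particle $1$ is bad with probability $O(e^{-cN})$. On that event we use (13) and Cauchy–Schwarz. On its complement we integrate the first estimate. This yields
$$\mathbb EB_1\lesssim\sigma^4+N^{-1},\qquad \mathbb E|\tau_1-\bar\tau|\lesssim\sigma^2+N^{-1/2}.$$

Since $\mathbb E\bar\tau(x_1)=1$, we have $\mathbb E(1-V)=\mathbb E(\bar\tau-\tau_1)$. For the adaptive scheme it follows that
$$\mathbb Eh(0)\lesssim\sqrt\sigma+N^{-1/2}.$$
For the fixed scheme, Jensen's inequality gives
$$\mathbb E[\tau_1\mid x_1]\ge\frac1{\mathbb E[\rho_1\mid x_1]}\ge\bar\tau-C(\sigma^2+N^{-1}),$$
so $\mathbb Eh(0)\lesssim\sigma^2+N^{-1}$.

**Step 3: conclusion.** By (22) and Jensen's inequality,
$$\mathbb E\sup_{t\le T}h(t)\lesssim(\sigma^2+\delta)^\theta,$$
with $\theta=\theta_0$ for the fixed scheme and $\theta=\theta_0/4$ for the adaptive scheme.

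The velocity, entropy and density terms of $\mathrm{Err}$ are $O(h)$ by (12) and (13). For the positions, Grönwall's inequality gives $|x_i(t)-X_t(x_i(0))|\lesssim\int_0^t|w_i|$. This proves Theorems 1 and 2.

For Corollary 1, (12) and (13) also give
$$\frac1n\sum_i\big(|\tau_i-\bar\tau|+|\mathsf e(\tau_i,S_i)-\bar{\mathsf e}|+|w_i|+|w_i|^2\big)\lesssim\sqrt h+h.$$
Together with (15), this shows that $\int\psi\,d\mu=\int\psi\bar\rho\,dx+O(\sqrt h+h)$ for smooth $\psi$. Apply this to the components of $\psi=\phi\,(1,\bar u,\frac12|\bar u|^2+\bar{\mathsf e})$. ∎

## E Compact Kernels and Bounded Neighbor Numbers

### E.1 The kernel (5)

Let $F_k(|\xi|)$ be the Fourier transform of the radial profile in (5), viewed as a function on $\mathbb R^k$. This profile is Wendland's $C^2$ function $\phi_{d+2,1}$.

By [23, Theorem 10.35], the Fourier transform of $\phi_{k,1}$ on $\mathbb R^k$ is bounded above and below by positive multiples of $(1+|\xi|)^{-k-3}$. Thus $F_{d+2}(s)\asymp(1+s)^{-d-5}$. The standard recursion for radial Fourier transforms is
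$$F_d'(s)=-\frac{s}{2\pi}F_{d+2}(s).$$
Integrating from infinity gives $F_d(s)\asymp(1+s)^{-d-3}$, and hence $s|F_d'(s)|\lesssim F_d(s)$. So Assumption 3 holds with $\omega(w)=w$.

### E.2 Proof of Proposition 1

Fix $n_0$ so large that $\sigma_0=(N/n_0)^{1/d}$ is small. The internal energy is not constant in the positions:

- In the fixed scheme it is strictly largest when all particles coincide, because the periodized kernel has positive Fourier coefficients.
- In the adaptive scheme it diverges as a configuration of distinct particles shrinks to a point.

Some configuration of distinct particles therefore has a nonzero force. Let $(x_i(t),v_i(t))$ be the solution that starts from it at rest.

For an integer $k\ge1$, consider the particles $(x_i(kt)+j)/k$ with $j\in\{0,\dots,k-1\}^d$. They solve (3) and (4) with $n=k^dn_0$ and $\sigma=\sigma_0/k$, so $n\sigma^d=N$. Each cube of side $1/k$ initially contains $n_0$ distinct particles. The data are thus of type (Q), with $\Delta\le\sqrt d/k\le C_Nn^{-1/d}$.

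The velocities are $v_i(kt)$. The supremum of their mean square over $[0,T]$ is therefore at least
$$\sup_{t\le T}\frac1{n_0}\sum_i|v_i(t)|^2>0,$$
which does not depend on $k$. ∎
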